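\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hO}{\widehat{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ov}{\overline}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\Lift}{Lift}

\title{Solving Linear Programs in\\ Matrix Multiplication Time per Bit of Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve linear programs $\min_{Ax=b,x\ge0}c^\top x$ with $n$ variables to accuracy $\delta$ in
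\[
\hO\big(n^{\omega}\cdot\log U\cdot\log(nU/\delta)\big)
\]
expected \emph{bit operations}. Here $\omega$ is the matrix multiplication exponent, and $U$ bounds the integer input and the norm of an optimal solution. Earlier algorithms reach $n^\omega\log(1/\delta)$ only as a count of arithmetic operations, and their known bit complexity is quadratic in $\log(1/\delta)$. For a dense program with polynomially bounded integer entries, the cost of an exact solution falls from $n^{\omega+2+o(1)}$ to $n^{\omega+1+o(1)}$ bit operations.

The algorithm has two parts:
\begin{itemize}
\item A central path method that stores no feasible point. Between iterations it keeps a basis and a list of exponents.
\item A way to read a few digits of every entry of the inverse of an integer matrix, at positions that vary with the row and the column, without computing the other digits.
\end{itemize}
\end{abstract}

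\section{Introduction}

A linear program $\min_{Ax=b,x\ge0}c^\top x$ with $n$ variables and $d\le n$ constraints can be solved with about as many arithmetic operations as a dense linear system. Cohen, Lee and Song \cite{CLS21} reach accuracy $\delta$ with
\[
\big(n^{\omega+o(1)}+n^{2.5-\alpha/2+o(1)}+n^{2+1/6+o(1)}\big)\cdot\log(n/\delta)
\]
operations, where $\alpha$ is the dual exponent of matrix multiplication. The constant $1/6$ was lowered to $1/18$ in \cite{JSWZ21}. Recently Jiang, Kyng and Z\"ocklein \cite{JKZ26} removed the second and third terms altogether.

Each of these operations acts on long numbers. Near the optimum, an interior point method scales the columns of $A$ by weights whose ratios are polynomial in $1/\delta$. The known ways to solve the scaled systems carry $\Omega(\log(1/\delta))$ bits, so the logarithm is paid twice: once in the number of operations and once in the cost of each. For an exact solution one takes $\delta=2^{-\Theta(L)}$, where $L$ is essentially the logarithm of the largest subdeterminant, and \cite{CLS21} note that $O(L)$ bits are enough for the arithmetic. This gives $n^{\omega}L^2$ bit operations at best. Even for a dense matrix with entries $\pm1$, the parameter $L$ is typically of order $n\log n$, and the bound is $n^{\omega+2}$.

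Linear systems do not suffer this loss. A system with small integer entries has a solution whose entries are about $n\log n$ bits long, yet it can be solved exactly in $n^{\omega+o(1)}$ bit operations \cite{Sto05}.

We remove the loss for linear programs. Each iteration of our method halves the duality gap in $\hO(n^\omega\log U)$ bit operations,\footnote{We write $\hO(f)$ for a bound that is $O(n^{\epsilon}f\log^{O(1)}f)$ for every fixed $\epsilon>0$. Unlike the $O^*$ of \cite{CLS21,JKZ26}, this hides no factor of $\log(1/\delta)$.} up to a power of $\log\log(1/\delta)$, however small the gap already is. Thus the operation count of \cite{CLS21,JKZ26} holds for bit operations when the input consists of small integers. No condition number appears in the bound.

\subsection{Related Work}

Polynomial time interior point methods go back to \cite{Kar84,Ren88}. Faster variants for $d\ll n$ are given in \cite{LS14,BLSS20}, and a deterministic version of \cite{CLS21} in \cite{vdB20}. A strongly polynomial algorithm, with a much larger exponent, was recently announced \cite{SP26}.

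The closest result on bit complexity is by Ghadiri, Peng and Vempala \cite{GPV23}. They analyze the algorithms based on inverse maintenance under rounding. Their word length is at least $\log(1/\delta)$ and also depends on the condition number of $A$. Iterative refinement \cite{GS20} solves linear programs exactly by calling an oracle of limited precision, but takes that oracle as given. For the bit complexity of sparse linear systems, see \cite{Kel26}.

Our long step is modeled on \cite{JKZ26}. From that work we take the reduction of a step to a nonlinear equation with one fixed projection, the use of an $\ell_1$ bound on its solution, and the idea of solving it by randomized coordinate mirror descent. We change the equation so that a short rounding analysis is possible. Other deformations of the central path appear in \cite{PRT02}, and our mirror map is the hyperbolic entropy of \cite{GHS20}. Progress is recorded in a diagonal scaling as in Chubanov's algorithm \cite{Chu15}. Bases with a bounded tableau are studied in \cite{Knu85,GE96}; we find one by sampling, in the spirit of restricted invertibility \cite{BT87}.

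The tools from exact linear algebra are $p$-adic lifting \cite{Dix82}, its high-order form \cite{Sto05,PS12}, and the outer product formula for the inverse \cite{Sto15,BLS23}. The algorithm of Birmpilis, Labahn and Storjohann \cite{BLS23} for that formula is the one substantial result we use without proof.

\section{Results and Techniques}

In both theorems, $A\in\Z^{d\times n}$ with $d\le n$, $b\in\Z^d$ and $c\in\Z^n$ have entries of absolute value at most a given integer $U\ge2$. The algorithms are randomized and their output is always correct.

\begin{theorem}[Main result]\label{thm:main}
Suppose that $\min_{Ax=b,x\ge0}c^\top x$ has an optimal solution of $\ell_1$ norm at most $U$, and let $\OPT$ be its value. For any $0<\delta\le1$, we can find $x\ge0$ with
\[
c^\top x\le\OPT+\delta\quad\text{and}\quad\|Ax-b\|_1\le\delta
\]
in an expected number of $\hO(n^\omega\cdot\log U\cdot\log(nU/\delta))$ bit operations.
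\end{theorem}

\begin{theorem}[Exact solution]\label{thm:exact}
Let $\Delta\ge1$ bound the absolute values of all minors of $A$, and let $L\ge\log_2(nU\Delta)$ be given. We can find an exact optimal solution of $\min_{Ax=b,x\ge0}c^\top x$, or report that there is none, in an expected number of $\hO(n^\omega L\log U)$ bit operations.
\end{theorem}

If $U$ is at least the $\ell_1$ diameter of the polytope, the guarantee of Theorem~\ref{thm:main} implies that of \cite[Theorem 2.1]{CLS21}. By Hadamard's inequality one can always take $L=O(n\log(nU))$. So Theorem~\ref{thm:exact} gives $\hO(n^{\omega+1}\log^2U)$, where the best bound we know of was $\hO(n^{\omega+2}\log^2U)$. With the announced bound $\omega\le9/4$ \cite{Ope26}, the exponent of $n$ falls from $4.25$ to $3.25$. Our proofs hold for every value of $\omega$.

The gain is a factor $\log(nU/\delta)/\log U$, up to factors hidden by $\hO$. It is polynomial when polynomially many bits of accuracy are wanted, as they generally are for exact solutions, and it vanishes for $\delta=1/\mathrm{poly}(n)$. If arithmetic on arbitrarily long numbers has unit cost, we do not improve on \cite{JKZ26}.

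\subsection{Central Path Method without Iterates}

A primal--dual pair $(x,s)$ is feasible if $Ax=b$, $s=c-A^\top y$ for some $y$, and $x,s\ge0$. On the central path, $x_is_i=t$ for all $i$. Choose $\xi\approx x$ and pass to the coordinates $p=x/\xi$ and $q=\xi s/t$. The current point is then close to $(\one,\one)$, and the step from $t$ to $t/2$ depends only on the two affine spaces in which $p$ and $q$ live. It is enough to know these spaces to $\mathrm{polylog}(n)$ bits.

The trouble is that a short description goes stale. Each change of $\xi$ can magnify its errors by a factor polynomial in $n$. A coefficient that is negligible now may be decisive many iterations later, and it may be the difference of two large quantities, so floating point does not help.

We therefore carry no approximate data from one iteration to the next. We keep $\xi$ and $t$, which consist of powers of two, and a basis $B$. An exactly feasible pair near $(\one,\one)$ is known to exist, but we never compute it. Each iteration describes the two spaces afresh from the integer input, through the simplex tableau of $B$ in the scaled coordinates. The basis is chosen so that this tableau has entries at most $2^{O(\log^2n)}$.

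\subsection{Reading the Tableau via Digit Shifts}

An entry of the scaled tableau has the form $2^{e_i+f_j}(M^{-1})_{ij}$, where $M$ is a matrix of small integers and the exponents may be very large. Because the entry is bounded, it is determined by a short window of digits of $(M^{-1})_{ij}$. Computing all digits up to that window is what would cost another factor $\log(1/\delta)$.

The position of the window is a sum of a row term and a column term. After a dyadic splitting, we can shift every row and every column separately by repeated squaring, keeping all numbers short. One matrix product then gives all windows at once. Section~\ref{sec:digits} has the details.

\section{Notations}

Products, quotients, inequalities and scalar functions act on vectors coordinate by coordinate. We write $\one$ for the all-ones vector, $\Xi$ for the diagonal matrix of $\xi$, and $\|\cdot\|$ for the Euclidean or operator norm. For an index set $S$, the matrix $A_S$ consists of the columns of $A$ in $S$, and $A_{SS}$ is a principal submatrix.

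A number is computed \emph{to $\beta$ bits} if the additive error is at most $2^{-\beta}$. We say that $\wh y$ gives $y$ \emph{modulo $1$ within $\epsilon$} if $\wh y-y$ is within $\epsilon$ of an integer.

The exponent $\omega$ is taken over $\mathbb{Q}$. Two $n\times n$ matrices of $\beta$-bit integers can be multiplied in $\hO(n^\omega\beta)$ bit operations. The same bound covers elimination modulo a $\beta$-bit prime \cite{BH74}.

\section{Central Path Method without Iterates}\label{sec:path}

Until Section~\ref{sec:main} we consider a program with $n\ge10$ of the special form
\begin{equation}\label{eq:centered}
A=[\,I\ \ A'\,]\in\Z^{d\times n},\qquad b=A\one,\qquad c=\one,
\end{equation}
where the entries of $A$ are at most $U$ in absolute value. The pair $x=s=\one$ is feasible.

\begin{theorem}[Path following]\label{thm:path}
Let $k\ge\log_2U$ be an integer. $\textsc{Follow}(A,k)$ approximates, with relative error $2^{-k}$ in every coordinate, a feasible pair $(x,s)$ of \eqref{eq:centered} such that
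\[
x_is_i\ge2^{-k}/5\ \text{ for all }i\qquad\text{and}\qquad x^\top s\le2^{-k}n.
\]
It takes an expected number of $\hO(n^\omega k\log U)$ bit operations.
\end{theorem}

\subsection{Proof Outline}

For $\xi>0$ and $t>0$, the scaled primal and dual spaces are
\[
\cX=\{p:A\Xi p=b\},\qquad\cS=\{\Xi(c-A^\top y)/t:y\in\R^d\}.
\]
Let $P$ be the orthogonal projection onto the range of $\Xi A^\top$. Then $\cX$ is parallel to $\ker P$, and $\cS$ is parallel to the range of $P$. Hence the vector
\[
h=Pp-(I-P)q
\]
is the same for all $p\in\cX$ and $q\in\cS$. Moreover, for $p,p'\in\cX$ and $q,q'\in\cS$ we have $(p-p')^\top(q-q')=0$, that is,
\begin{equation}\label{eq:orth}
q^\top p'+p^\top q'=p^\top q+p'^\top q'.
\end{equation}

We analyze one iteration under the following assumption, and verify it in Section~\ref{sec:cost}.

\begin{assumption}\label{ass}
There are $p\in\cX$ and $q\in\cS$ with $p,q\ge1/3$ and $p^\top q\le n$.
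\end{assumption}

It implies $\|p\|_1,\|q\|_1\le3n$ and $\|h\|\le6n$.

Let $B$ be a basis of $A$ and $N$ its complement. The \emph{scaled tableau} of $B$ is
\[
T=\Xi_{BB}^{-1}A_B^{-1}A_N\Xi_{NN},\qquad\wt b=\Xi_{BB}^{-1}A_B^{-1}b,\qquad\wt c=\Xi_{NN}(c_N-A_N^\top A_B^{-\top}c_B)/t .
\]
In these terms,
\begin{equation}\label{eq:tableau}
\cX=\{p:p_B+Tp_N=\wt b\},\qquad\cS=\{q:q_N-T^\top q_B=\wt c\}.
\end{equation}

An iteration (Algorithm~\ref{alg:follow}) obtains $P$ and $h$ from the tableau, chooses the next basis, and locates a target point with half the duality gap. Of the target it retains only the order of magnitude of the ratios $p_i/q_i$. The target lies on a curve parametrized by $(\chi(\theta),\chi(-\theta))$, where
\[
\chi(\theta)=\frac{e^\theta+\eta\max(\Theta-|\theta|,0)}{2},\qquad\Theta=\lceil\ln(10n)\rceil,\qquad\eta=\frac1{10\Theta}.
\]
Without the $\eta$ term this is the hyperbola $pq=1/4$. The extra term ensures that
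\begin{equation}\label{eq:slope}
\chi\text{ has slope at least }\eta/2\text{ on }[-\Theta,\Theta].
\end{equation}
This is why $O(n\log^2n)$ coordinate updates find the target (Algorithm~\ref{alg:recenter}). Note that $\cosh\Theta\le15n$.

\begin{algorithm}[t]
\caption{Path following}\label{alg:follow}
\begin{algorithmic}[1]
\Procedure{Follow}{$A,k$}\Comment{Theorem~\ref{thm:path}}
\State $\xi\gets\one$, $B\gets\{1,\dots,d\}$
\For{$t=1,2^{-1},\dots,2^{-k}$}
\State Compute $P,h$ to $O(\log^2n)$ bits from $(B,\xi,t)$\Comment{Lemma~\ref{lem:read}}
\State $B\gets\textsc{SelectBasis}(P)$\Comment{Lemma~\ref{lem:basis}}
\State $(\wh p,\wh q)\gets\textsc{Recenter}(P,h)$\Comment{Lemma~\ref{lem:recenter}}
\If{$t>2^{-k}$}
\State $\xi_i\gets\nu_i\xi_i$, where $\nu_i$ is a power of two within a factor $\sqrt2$ of $\sqrt{\wh p_i/(2\wh q_i)}$
\EndIf
\EndFor
\State Compute $P,h$ to $k+O(\log n)$ bits from $(B,\xi,2^{-k})$\Comment{Only once}
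\State $\ov p\gets\wh p-P(\wh p-h)$, $\ov q\gets\wh q-(I-P)(\wh q+h)$
\State \Return $(\xi\ov p,\ 2^{-k}\ov q/\xi)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Finding the target}\label{alg:recenter}
\begin{algorithmic}[1]
\Procedure{Recenter}{$P,h$}\Comment{$F(\theta)=P\chi(\theta)-(I-P)\chi(-\theta)-h$}
\State $\theta\gets0\in\R^n$, $\epsilon_0\gets\eta/(10^6n^2)$
\While{$\|F(\theta)\|>2\epsilon_0$}
\State Draw $i$ with probability proportional to $w_i=\cosh\theta_i+|F_i(\theta)|$
\State $\theta_i\gets$ the point of $[-\Theta,\Theta]$ nearest to $\theta_i-F_i(\theta)/(2w_i)$
\EndWhile
\State \Return $(\chi(\theta),\chi(-\theta))$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{The target of a step}

\begin{lemma}\label{lem:target}
Under Assumption~\ref{ass}, there is $\theta^*\in[-\Theta,\Theta]^n$ such that $p^*=\chi(\theta^*)\in\cX$, $q^*=\chi(-\theta^*)\in\cS$, and:
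\begin{enumerate}
\item $p^*q^*\ge1/4$ and $p^{*\top}q^*\le n/2$.
\item $\sum_i\cosh\theta_i^*\le5n$, and all entries of $p^*$ and $q^*$ lie in $[1/(20n),5n]$.
\item If each $\nu_i$ is within a factor $2$ of $\sqrt{p_i^*/(2q_i^*)}$, then $1/(30n)\le\nu\le30n$, and Assumption~\ref{ass} holds for $(\nu\xi,t/2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p,q$ be as in the assumption. The function $\chi$ is an increasing bijection from $\R$ to $(0,\infty)$. Put $g(u)=\chi(-\chi^{-1}(u))$ and let $\psi'=-g$. Outside a compact subinterval of $(0,\infty)$ we have $g(u)=1/(4u)$. Therefore $q_iu+\psi(u)\to\infty$ both as $u\to0$ and as $u\to\infty$.

It follows that $q^\top u+\sum_i\psi(u_i)$ has a minimizer $p^*$ on the nonempty set $\cX\cap\R^n_{>0}$. There the gradient $q-g(p^*)$ lies in the range of $P$, so $q^*=g(p^*)\in\cS$. Let $\theta^*=\chi^{-1}(p^*)$.

{\bf Parts 1 and 2.} Write $m_i=\eta\max(\Theta-|\theta_i^*|,0)\in[0,1/10]$. Then $p_i^*+q_i^*=\cosh\theta_i^*+m_i$ and
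\[
\frac14\le p_i^*q_i^*=\frac{1+2m_i\cosh\theta_i^*+m_i^2}{4}\le\frac14+\frac{p_i^*+q_i^*}{20}.
\]
Let $\Sigma=\sum_i(p_i^*+q_i^*)$. By \eqref{eq:orth},
\[
\Sigma/3\le q^\top p^*+p^\top q^*=p^\top q+p^{*\top}q^*\le5n/4+\Sigma/20 .
\]
Hence $\Sigma\le5n$ and $p^{*\top}q^*\le n/2$. In particular $e^{|\theta_i^*|}\le10n$. This gives $|\theta_i^*|\le\Theta$ and $p_i^*,q_i^*\ge1/(20n)$.

{\bf Part 3.} The bounds on $\nu$ follow from Part 2. In the coordinates of $(\nu\xi,t/2)$, the pair $(p^*,q^*)$ becomes $(p^*/\nu,\,2\nu q^*)$. Both vectors are at least $\sqrt{p^*q^*/2}\ge1/\sqrt8>1/3$. Their inner product is $2p^{*\top}q^*\le n$.
\end{proof}

\subsection{Finding the target}

We measure the distance to the target by the potential
\[
D(\theta)=\sum_iD_i,\qquad D_i=\cosh\theta_i-\cosh\theta_i^*-(\theta_i-\theta_i^*)\sinh\theta_i^* .
\]
Its gradient is $z=\sinh\theta-\sinh\theta^*$.

\begin{lemma}[Properties of the potential]\label{lem:potential}
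Under Assumption~\ref{ass}, let $\theta\in[-\Theta,\Theta]^n$ and $F=F(\theta)$. Then:
\begin{enumerate}
\item $F^\top z\ge\|F\|^2+\frac\eta4z^\top(\theta-\theta^*)\ge\|F\|^2+\frac\eta4D$.
\item $\|\chi(\theta)-p^*\|$ and $\|\chi(-\theta)-q^*\|$ are at most $60n\|F\|/\eta$. Also $\|F\|^2\le450n^2D$.
\item $\sum_i\cosh\theta_i\le2D+105n$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf Part 1.} Let $u=\chi(\theta)-p^*$ and $v=\chi(-\theta)-q^*$. Then $u-v=z$ and $F=Pu-(I-P)v$. Expanding gives $F^\top z=\|F\|^2-u^\top v$.

The numbers $u_i$ and $v_i$ have opposite signs, so $|u_i|+|v_i|=|z_i|$. The larger absolute value is at least $|z_i|/2$. The smaller is at least $\eta|\theta_i-\theta_i^*|/2$ by \eqref{eq:slope}. Thus $-u_iv_i\ge\frac\eta4z_i(\theta_i-\theta_i^*)$. The second inequality holds because $D$ is convex and $D(\theta^*)=0$.

{\bf Part 2.} We have $|z_i|\le15n|\theta_i-\theta_i^*|$. So Part 1 gives $\|F\|\|z\|\ge\eta\|z\|^2/(60n)$. The first claim follows since $\|u\|,\|v\|\le\|z\|$. Part 1 also gives $\|F\|\le\|z\|\le15n\|\theta-\theta^*\|$, and $\|\theta-\theta^*\|^2\le2D$ because $\cosh''\ge1$.

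{\bf Part 3.} Let $a=|\theta_i|-|\theta_i^*|$. If $a\le3$, then $\cosh\theta_i\le21\cosh\theta_i^*$. If $a>3$, then $\cosh\theta_i\ge\frac12e^a\cosh\theta_i^*\ge2(1+a)\cosh\theta_i^*$, and therefore
\[
D_i\ge\cosh\theta_i-(1+a)\cosh\theta_i^*\ge\tfrac12\cosh\theta_i .
\]
In both cases $\cosh\theta_i\le2D_i+21\cosh\theta_i^*$. Sum over $i$ and use Part 2 of Lemma~\ref{lem:target}.
\end{proof}

\begin{lemma}\label{lem:recenter}
Suppose that Assumption~\ref{ass} holds and that $P,h$ are given to $C\log n$ bits, for a large constant $C$. Then \textsc{Recenter}, run with $O(\log n)$-bit numbers, returns $\wh p,\wh q$ with
\[
\|\wh p-p^*\|,\ \|\wh q-q^*\|\le1/(1000n).
\]
It takes an expected number of $\hO(n^2)$ bit operations.
\end{lemma}

\begin{proof}
{\bf An exact update.} An update adds a number $\sigma$ with $|\sigma|\le1/2$ to $\theta_i$. By Taylor's theorem, this increases $D$ by at most $z_i\sigma+\sigma^2\cosh\theta_i$. Moving back into $[-\Theta,\Theta]$ does not increase $D$, since $D_i$ is convex and has its minimum in that interval.

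Let $W=\sum_iw_i$. Part 3 of Lemma~\ref{lem:potential} and $\|F\|_1\le n+\|F\|^2$ give $W\le2D+106n+\|F\|^2$. Using $\cosh\theta_i\le w_i$ and then Part 1, we get
\[
\E[D^{\rm new}]-D\le\frac1W\Big(-\frac{F^\top z}2+\frac{\|F\|^2}4\Big)
\le-\frac{\eta D/8+\|F\|^2/4}{2D+106n+\|F\|^2}
\le-\frac{\eta D}{16(D+53n)} .
\]
Put $D_{\min}=\epsilon_0^2/(450n^2)$ and $G(D)=D+53n\ln(1+D/D_{\min})$. The function $G$ is concave and nonnegative. If $\|F\|\ge\epsilon_0$, then $D\ge D_{\min}$ by Part 2, and so $G'(D)\ge(D+53n)/(2D)$. In that case
\begin{equation}\label{eq:drift}
\E[G(D^{\rm new})]\le G(D)+G'(D)\big(\E[D^{\rm new}]-D\big)\le G(D)-\eta/32 .
\end{equation}

{\bf Rounding.} Round $\theta_i$, $\chi(\pm\theta_i)$ and $\cosh\theta_i$ to $C\log n$ bits. Maintain exactly the value of $F$ obtained from these rounded numbers and the given $P,h$. An update changes one coordinate, so it costs $O(n)$ operations on $O(\log n)$-bit numbers. Errors in $F$ do not accumulate, and they are at most $n^{O(1)}2^{-C\log n}$.

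On $[-\Theta,\Theta]^n$, both the value and the Lipschitz constant of $G(D(\theta))$ are $n^{O(1)}$. Also $w_i\ge1$. Hence rounding changes the sampling probabilities, the steps, and the left side of \eqref{eq:drift} by at most $n^{O(1)}2^{-C\log n}$. Choose $C$ so that the last change is at most $\eta/64$ and the error in $F$ is at most $\epsilon_0$.

While the loop runs, the true $F$ satisfies $\|F\|\ge\epsilon_0$. So $G$ drops by at least $\eta/64$ per update in expectation. Initially $D\le5n\Theta$, and thus $G=O(n\log n)$. The expected number of updates is therefore $O(n\log^2n)$. When the loop ends, $\|F\|\le3\epsilon_0$, and Part 2 of Lemma~\ref{lem:potential} gives the stated accuracy.
\end{proof}

\subsection{Selecting a basis}

The quality of the new basis must not depend on that of the old one, or the losses would add up over the iterations.

\begin{lemma}\label{lem:basis}
Let $P$ be given to $C\log^2n$ bits, for a large constant $C$. There is a procedure \textsc{SelectBasis} that finds a basis with $\|T\|\le2^{O(\log^2n)}$ in an expected number of $\hO(n^\omega)$ bit operations.
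\end{lemma}

\begin{proof}
We grow a set $S$, starting from the empty set. Let $\sigma(S)$ be the least singular value of $P_S$, with $\sigma(\emptyset)=1$. While $r=d-|S|>0$, perform the following round.
\begin{enumerate}
\item Compute $\Pi=P-P_S(P_{SS})^{-1}P_S^\top$. This is an orthogonal projection of rank $r$.
\item Draw $m=\lceil r/4\rceil$ indices $i_1,\dots,i_m$ independently, taking $i$ with probability $\Pi_{ii}/r$.
\item Let $H=(\Pi_{i_l,i_{l'}})_{l,l'}+I/(20n^2)$. Compute the diagonal of $H^{-1}$ with error at most $1$. Keep the draws whose computed entry is at most $9n$.
\item If at least $m/8$ draws are kept, add their indices to $S$.
\end{enumerate}

{\bf Conditioning.} The principal submatrix of $H^{-1}$ on the kept draws has trace at most $10n^2$. It dominates the inverse of the corresponding submatrix of $H$. So the Gram matrix of the kept columns of $\Pi$ has all eigenvalues at least $1/(10n^2)-1/(20n^2)$. In particular the kept indices form a set $J$ disjoint from $S$, and $\|\Pi_Jy\|\ge\|y\|/(5n)$ for all $y$.

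Let $\rho=\|P_Sy_S+P_Jy_J\|$. Applying $\Pi$ gives $\|y_J\|\le5n\rho$. Then $\sigma(S)\|y_S\|\le\rho+\|y_J\|\le6n\rho$. Hence $\sigma(S\cup J)\ge\sigma(S)/(11n)$.

A successful round reduces $r$ by at least $r/32$. There are $O(\log n)$ such rounds, so $\sigma(S)\ge2^{-O(\log^2n)}$ throughout. The final set $B$ is a basis, since $\ker P=\ker(A\Xi)$. For the same reason $P_N=P_BT$, which gives $\|T\|\le1/\sigma(B)$.

{\bf Success probability.} Fix $l$ and condition on the other draws. Their columns of $\Pi$ span a space of dimension at most $r/4$; let $Q$ be the projection onto it. Let $v$ be column $i_l$ of $\Pi$. Column $i$ has squared norm $\Pi_{ii}$, so
\[
\E\big[\|Qv\|^2/\|v\|^2\big]=\mathrm{tr}(Q\Pi)/r\le1/4\qquad\text{and}\qquad\Pr\big[\|v\|^2<1/(4n)\big]\le1/4 .
\]
Thus, with probability at least $1/4$, the squared distance from $v$ to that space is at least $1/(8n)$. In this event
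\[
(H^{-1})_{ll}=1/\min\{y^\top Hy:y_l=1\}\le8n,
\]
and the draw is kept. The expected number of kept draws is at least $m/4$. So the round succeeds with probability at least $1/7$.

{\bf Cost.} By the bound on $\sigma(S)$ and Fact~\ref{fact:inverse}, we can compute $\Pi$ and $H^{-1}$ to any inverse polynomial error in $\hO(n^\omega)$ bit operations. With a small enough error, sampling from the computed diagonal leaves the success probability above $1/10$. The expected number of rounds is $O(\log n)$.
\end{proof}

\subsection{Analysis of cost per iteration}\label{sec:cost}

\begin{lemma}\label{lem:read}
Suppose that Assumption~\ref{ass} holds, and that $t$ and all $\xi_i$ are powers of two with exponents in $[-E,E]$, where $E\ge2$. Let a basis with $\|T\|\le2^\gamma$ be given, where $\gamma\ge\log_2n$. Then $P$ and $h$ can be computed to $\beta$ bits in an expected number of
\[
\hO\big(n^\omega(\beta+\gamma+\log U)(\gamma+\log^3E)\big)
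\]
bit operations.
\end{lemma}

\begin{proof}
By \eqref{eq:tableau} and the assumption, $\|\wt b\|,\|\wt c\|\le3n(1+2^\gamma)$. The integer matrix
\[
M=\begin{pmatrix}A_B&0&-A_N&-b\\c_B^\top&1&-c_N^\top&0\\0&0&I&0\\0&0&0&1\end{pmatrix}
\]
is nonsingular and has entries at most $nU$ in absolute value. The upper right block of $M^{-1}$ is
\[
\begin{pmatrix}A_B^{-1}A_N&A_B^{-1}b\\c_N^\top-c_B^\top A_B^{-1}A_N&*\end{pmatrix}.
\]
In this block, divide row $i\in B$ by $\xi_i$, divide the last row by $t$, and multiply column $j\in N$ by $\xi_j$. Apart from the corner entry, the result consists of $T$, $\wt b$ and $\wt c^\top$. All these entries are at most $2^{O(\gamma)}$ in absolute value. Theorem~\ref{thm:digits} therefore computes them to $C(\beta+\gamma)$ bits, for any constant $C$. Finally,
\[
P=[\,I\ \ T\,]^\top(I+TT^\top)^{-1}[\,I\ \ T\,],\qquad h=P\binom{\wt b}{0}-(I-P)\binom{0}{\wt c}.
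\]
The eigenvalues of $I+TT^\top$ lie in $[1,2^{2\gamma+1}]$, so Fact~\ref{fact:inverse} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
{\bf Correctness.} Assumption~\ref{ass} holds initially with $p=q=\one$. Suppose it holds in some iteration. By Lemmas~\ref{lem:target} and~\ref{lem:recenter}, the vectors $\wh p,\wh q$ agree with $p^*,q^*$ to within $2\%$ in every coordinate. So $\nu$ meets the condition in Part 3 of Lemma~\ref{lem:target}, and the assumption holds in the next iteration.

After the loop, the exact values of $\ov p$ and $\ov q$ are the orthogonal projections of $\wh p$ onto $\cX$ and of $\wh q$ onto $\cS$. Projecting does not increase the distance to $p^*$ or $q^*$. So these vectors are also within $2\%$ of $p^*,q^*$. In particular they are positive, with $\ov p\,\ov q\ge1/5$ and $\ov p^\top\ov q\le n$. Hence $x=\xi\ov p$ and $s=2^{-k}\ov q/\xi$ are as claimed. The entries of $\ov p,\ov q$ are at least $1/(25n)$, so $k+O(\log n)$ bits give relative error $2^{-k}$.

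{\bf Running time.} Since $1/(30n)\le\nu\le30n$, all exponents are bounded by $E=O(k\log n)$. For the same reason, the rescaling that follows \textsc{SelectBasis} increases $\|T\|$ by a factor of at most $900n^2$. So every use of Lemma~\ref{lem:read} but the first has $\gamma=O(\log^2n)$. In the first, $T=A'$ and $\gamma=O(\log(nU))$. Table~\ref{tab:cost} lists the expected costs, each of which holds conditionally on the past. As $k\ge\log_2U$, they add up to $\hO(n^\omega k\log U)$.
\end{proof}

\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Task&Times&Bit operations each time&Place\\\hline
First computation of $P,h$&$1$&$\hO(n^\omega\log^2U)$&Lemma~\ref{lem:read}\\\hline
Later computations of $P,h$ in the loop&$k$&$\hO(n^\omega\log U\log^3E)$&Lemma~\ref{lem:read}\\\hline
\textsc{SelectBasis}&$k+1$&$\hO(n^\omega)$&Lemma~\ref{lem:basis}\\\hline
\textsc{Recenter}&$k+1$&$\hO(n^2)$&Lemma~\ref{lem:recenter}\\\hline
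Final projection&$1$&$\hO(n^\omega k\log^3E)$&Lemma~\ref{lem:read}\\\hline
\end{tabular}
\caption{The cost of \textsc{Follow}, with $E=O(k\log n)$.}\label{tab:cost}
\end{table}

\subsection{Main result}\label{sec:main}

The usual way to obtain a starting point puts numbers of size $1/\delta$ into the program, which we must avoid. Appendix~\ref{app} uses the self-dual embedding instead. It produces a program of the form \eqref{eq:centered} with $O(n)$ variables and entries at most $6nU$.

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:exact}]
Apply Theorem~\ref{thm:path} to the embedded program. For Theorem~\ref{thm:main}, take $k=\Theta(\log(nU/\delta))$ and recover $x$ by Lemma~\ref{lem:approx}. For Theorem~\ref{thm:exact}, take $k=\Theta(L)$ and use Lemma~\ref{lem:round}. In both cases the total cost is $\hO(n^\omega k\log U)$.
\end{proof}

\section{Reading the Tableau}\label{sec:digits}

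It remains to prove the following theorem. Its running time does not depend on the condition number of $M$, and it is polylogarithmic in the size of the exponents.

\begin{theorem}[Scaled inverse]\label{thm:digits}
Let $M\in\Z^{n\times n}$ be nonsingular with entries at most $U\ge2$ in absolute value. Let $e,f\in\Z^n$ have entries in $[-E,E]$, where $E\ge2$, and let $\beta\ge1$. Put $Y_{ij}=2^{e_i+f_j}(M^{-1})_{ij}$. We can compute a matrix $\wh Y$ such that
\[
|\wh Y_{ij}-Y_{ij}|\le2^{-\beta}\quad\text{for every $(i,j)$ with }|Y_{ij}|\le2^{\beta},
\]
in an expected number of $\hO(n^\omega(\beta+\log U)\log^3E)$ bit operations.
\end{theorem}

\subsection{Proof outline}

A number of absolute value at most $1/4$ is determined by its value modulo $1$. So it suffices to compute shifted entries of $M^{-1}$ modulo $1$. This discards the digits to the left of the window without computing them.

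The two directions of shifting need different tools. Multiplying an entry by a power of the base exposes digits of its fractional part. The fractional part of $M^{-1}$ has a compact factorization, and the shift can be applied to the two factors separately. Dividing by a power of the base exposes digits of the integer part, which can have about $n\log U$ bits. We reach those by high-order lifting, applied on both sides of $M^{-1}$.

Lifting needs a base coprime to $\det M$. Let $\pi=(n\log U)^{O(1)}$ be a prime that does not divide $\det M$. Put $K=nU$, and let $X$ be the least power of $\pi$ with
\[
X\ge\max(2^{\beta+2},\,4nK^2).
\]
We use the word length $w=\lceil\log_2X\rceil=O(\beta+\log(nU))$ and the matrix $\wt M=X^9M$.

\subsection{Proof of Theorem~\ref{thm:digits}}

\begin{proof}
{\bf The base.} The determinant of $M$ has at most $n\log_2(nU)$ prime factors. Draw $\pi$ from the first $2\lceil n\log_2(nU)\rceil$ primes until $M$ is invertible modulo $\pi$. This takes at most two trials in expectation. Newton--Hensel iteration then gives $M^{-1}\bmod X$ in $\hO(n^\omega w)$ bit operations.

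{\bf Change of base.} Choose integers $a_i,b_j$ such that $\lambda_i=2^{e_i}/X^{a_i}$ and $\lambda_j'=2^{f_j}/X^{b_j}$ lie in $[1,X^2]$. Compute these ratios with relative error $X^{-8}$, by repeated squaring in floating point with $O(w+\log E)$ bits. Let
\[
y_{ij}=X^{a_i+b_j-1}(M^{-1})_{ij}=X^{a_i+b_j+8}(\wt M^{-1})_{ij}.
\]
Then $Y_{ij}=X\lambda_i\lambda_j'y_{ij}$, and the factor $X\lambda_i\lambda_j'$ lies in $[X,X^5]$. If $|Y_{ij}|\le2^\beta$, then $|y_{ij}|\le1/4$. Suppose we know $y_{ij}$ modulo $1$ within $X^{-8}$. Taking the representative in $[-1/2,1/2)$ gives $y_{ij}$ within $X^{-8}$, and hence $Y_{ij}$ within $2X^{-3}\le2^{-\beta}$.

{\bf Splitting the shifts.} Write $a_i+b_j+8=u_i-v_j$ with integers $0\le u_i,v_j<2^\ell$ and $\ell=O(\log E)$. Pairs with $u_i=v_j$ are covered by Lemma~\ref{lem:up} with zero shifts. For $0\le l<\ell$, let
\[
\mu_l(u)=2^{l+1}\lfloor u/2^{l+1}\rfloor+2^l .
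\]
If $l$ is the highest bit in which $u_i$ and $v_j$ differ, then $\mu_l(u_i)=\mu_l(v_j)$, and this number lies between $u_i$ and $v_j$. Therefore
\[
|u_i-v_j|=|u_i-\mu_l(u_i)|+|v_j-\mu_l(v_j)| .
\]
For each $l$, apply Lemmas~\ref{lem:up} and~\ref{lem:down} with the nonnegative row shifts $|u_i-\mu_l(u_i)|$ and column shifts $|v_j-\mu_l(v_j)|$. For a pair whose highest differing bit is $l$, the first lemma gives $y_{ij}$ modulo $1$ if $u_i>v_j$, and the second does if $u_i<v_j$. There are $O(\log E)$ applications in all, which gives the stated cost.
\end{proof}

\subsection{Shifting up}

We use the outer product adjoint formula of Storjohann \cite{Sto15}, in the form computed by Birmpilis, Labahn and Storjohann. The numbers $s_r$ below are the invariant factors.

\begin{theorem}[\cite{BLS23}]\label{thm:bls}
Let $H\in\Z^{n\times n}$ be nonsingular with $O(w)$-bit entries, where $w\ge\log_2n$. A Las Vegas algorithm finds, in an expected number of $\hO(n^\omega w)$ bit operations, positive integers $s_1,\dots,s_n$ with product $|\det H|$ and integers $0\le V_{ir},W_{rj}<s_r$ such that
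\[
(H^{-1})_{ij}\equiv\sum_{r=1}^n\frac{V_{ir}W_{rj}}{s_r}\pmod1\qquad\text{for all }i,j .
\]
\end{theorem}

A single $s_r$ may have about $nw$ bits, so we cannot evaluate this formula entry by entry.

\begin{lemma}[Shifting up]\label{lem:up}
Let $0\le a_i,b_j\le O(E)$ be integers. All numbers $X^{a_i+b_j}(\wt M^{-1})_{ij}$ can be computed modulo $1$ within $X^{-10}$ in an expected number of $\hO(n^\omega w\log E)$ bit operations.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:bls} to $\wt M$. By Hadamard's inequality, $\sum_r\log_2s_r=O(nw)$. So repeated squaring yields all the numbers
\[
V'_{ir}=X^{a_i}V_{ir}\bmod s_r\qquad\text{and}\qquad W'_{rj}=X^{b_j}W_{rj}\bmod s_r
\]
in $\hO(n^2w\log E)$ bit operations. Expand $W'_{rj}=\sum_l2^{wl}W'_{(r,l),j}$ with digits in $[0,2^w)$, where $0\le l<\lceil(\log_2s_r)/w\rceil$. Writing $\{\cdot\}$ for the fractional part, we have
\[
X^{a_i+b_j}(\wt M^{-1})_{ij}\equiv\sum_r\frac{V'_{ir}W'_{rj}}{s_r}
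\equiv\sum_{(r,l)}\Big\{\frac{2^{wl}V'_{ir}}{s_r}\Big\}\,W'_{(r,l),j}\pmod1 .
\]
There are $O(n)$ pairs $(r,l)$. Thus the last sum is an entry of the product of an $n\times O(n)$ matrix and an $O(n)\times n$ matrix.

For error $X^{-10}$ it suffices to know the first factor to $O(w)$ bits. For fixed $i$ and $r$, its entries are windows in the binary expansion of $V'_{ir}/s_r$. One division to $O(w+\log s_r)$ bits produces all of them. The divisions cost $\hO(n^2w)$ in total, and the product costs $\hO(n^\omega w)$.
\end{proof}

\subsection{Shifting down}

Let $I_j$ be the $j$-th unit vector. Call $r\in\Z^n$ a \emph{$k$-residue} of $I_j$ for $M$ if
\[
\|r\|_\infty\le K\qquad\text{and}\qquad I_j=Mz+X^kr\ \text{ for some }z\in\Z^n\text{ with }\|z\|_\infty\le X^k .
\]
The vector $z$ is long, and we never compute it. The next lemma is the lifting scheme of Pauderis and Storjohann \cite{PS12}, with a different order for each column.

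\begin{lemma}[Residues]\label{lem:residue}
Let $0\le b_j\le O(E)$ be integers. We can compute a $b_j$-residue of $I_j$ for every $j$ in $\hO(n^\omega w\log E)$ bit operations in total.
\end{lemma}

\begin{proof}
For $v\in\Z^n$, let $y\equiv M^{-1}v\pmod X$ have entries in $[-X/2,X/2]$, and put $\Lift(v)=(v-My)/X\in\Z^n$. If $\|v\|_\infty\le X$, then $\|\Lift(v)\|_\infty\le1+nU/2\le K$.

Suppose the columns of $R$ are $a$-residues of $I_1,\dots,I_n$, so that $I=MZ+X^aR$. Let $r$ be a $b$-residue of $I_j$, with $I_j=Mz+X^br$. We claim that $\Lift(Rr)$ is an $(a+b+1)$-residue of $I_j$.

First, $\|Rr\|_\infty\le nK^2\le X$, so the norm bound holds. Second, with $Rr=My+X\Lift(Rr)$ we have
\[
I_j=Mz+X^b(MZ+X^aR)r=M\big(z+X^bZr+X^{a+b}y\big)+X^{a+b+1}\Lift(Rr).
\]
The entries of the vector in parentheses are at most $X^{a+b}(1+nK+X/2)\le X^{a+b+1}$ in absolute value. This proves the claim.

Each $I_j$ is a $0$-residue of itself. Let $R_0=I$ and $R_{l+1}=\Lift(R_lR_l)$, column by column. By the claim, $R_l$ consists of $(2^l-1)$-residues, and the map $r\mapsto\Lift(R_lr)$ raises the order of a residue by $2^l$. Start from $I$. For each $l$, apply this map to the columns $j$ for which bit $l$ of $b_j$ is set. This takes $O(\log E)$ products of matrices with $O(w)$-bit entries.
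\end{proof}

\begin{lemma}[Shifting down]\label{lem:down}
Let $0\le a_i,b_j\le O(E)$ be integers. All numbers $X^{-a_i-b_j}(\wt M^{-1})_{ij}$ can be computed modulo $1$ within $X^{-8}$ in an expected number of $\hO(n^\omega w\log E)$ bit operations.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:residue} to $M^\top$ and to $M$. We get residues $r_i'$ and $r_j$ with
\[
I_i=M^\top z'+X^{a_i}r_i'\qquad\text{and}\qquad I_j=Mz+X^{b_j}r_j .
\]
Substituting the first identity and then the second,
\[
(M^{-1})_{ij}=z'^\top I_j+X^{a_i}r_i'^\top z+X^{a_i+b_j}\,r_i'^\top M^{-1}r_j .
\]
The first two terms together are at most $(1+nK)X^{a_i+b_j}\le X^{a_i+b_j+1}/2$ in absolute value. Dividing by $X^{a_i+b_j+9}$ gives
\[
\big|X^{-a_i-b_j}(\wt M^{-1})_{ij}-r_i'^\top\wt M^{-1}r_j\big|\le X^{-8}/2 .
\]
Lemma~\ref{lem:up} with zero shifts yields a matrix $\Phi$ with entries in $[0,1)$ that gives $\wt M^{-1}$ modulo $1$ within $X^{-10}$. The residues are integer vectors. Hence $r_i'^\top\Phi r_j$ gives $r_i'^\top\wt M^{-1}r_j$ modulo $1$ within $n^2K^2X^{-10}\le X^{-8}/2$. Two matrix products compute these numbers for all $i$ and $j$.
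\end{proof}

\appendix
\section{Appendix}\label{app}

The material here is standard. We include it to keep track of the lengths of the numbers.

\begin{fact}\label{fact:inverse}
Let $H$ be symmetric of order at most $n$, with eigenvalues in $[2^{-\gamma},2^\gamma]$ for an integer $\gamma\ge\log_2n$. Given $H$ to $C(\beta+\gamma)$ bits for a large constant $C$, we can compute $H^{-1}$ to $\beta$ bits in $\hO(n^\omega\gamma(\beta+\gamma))$ bit operations.
\end{fact}

\begin{proof}
Let $Y=I-2^{-\gamma}H$, so that $\|Y\|\le1-2^{-2\gamma}$. Then $H^{-1}=2^{-\gamma}\prod_{j\ge0}(I+Y^{2^j})$, and $J=O(\gamma+\log\beta)$ factors suffice. Each squaring at most triples a small error, and each factor has norm at most $3$. So the errors in the input and in rounding are magnified by at most $2^{O(J)}n^{O(1)}$.
\end{proof}

We use the self-dual embedding of \cite{YTM94} in the form given in \cite{RTV05}. Write the program as $\min\{c^\top x:Gx\ge g,\ x\ge0\}$, with the constraints $Ax\ge b$ and $-Ax\ge-b$. For Theorem~\ref{thm:main}, but not for Theorem~\ref{thm:exact}, add the constraint $-\one^\top x\ge-U$. Put
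\[
H_0=\begin{pmatrix}0&G&-g\\-G^\top&0&c\\g^\top&-c^\top&0\end{pmatrix},\qquad r=\one-H_0\one,\qquad H=\begin{pmatrix}H_0&r\\-r^\top&0\end{pmatrix}.
\]
The matrix $H$ is skew-symmetric, has order $m\le3n+3$, and has entries at most $K=6nU$ in absolute value. The \emph{embedded program} is \eqref{eq:centered} for $\ov A=[\,I\ \ {-H}\,]$. It has $2m$ variables, and its right-hand side is $\ov b=\one-H\one=(0,\dots,0,m)$.

Its primal feasible points are the vectors $\ov x=(\sigma,u)\ge0$ with $\sigma=Hu+\ov b$. We name the blocks $u=(y,x,\tau,\vartheta)$, and let $\kappa$ be the entry of $\sigma$ in the position of $\tau$. By skew-symmetry, the objective equals $m+m\vartheta$. Its minimum is attained at $u=0$. Also by skew-symmetry, the dual feasible points are the vectors $\ov s=(u',\sigma')$ for which $(\sigma',u')$ is primal feasible, and $\ov x^\top\ov s=m(\vartheta+\vartheta')$.

\begin{lemma}\label{lem:approx}
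In the setting of Theorem~\ref{thm:main}, let $t=2^{-k}\le(\delta/(14K^3))^2$. The output of $\textsc{Follow}(\ov A,k)$ yields a vector with the guarantees of that theorem in $\hO(nk)$ further bit operations.
\end{lemma}

\begin{proof}
Let $\ov x$ and $\ov s$ be the exact pair of Theorem~\ref{thm:path}. Average the two primal feasible points they define, and call the result $(\sigma,u)$. Then $\vartheta\le t$ and $\tau\kappa\ge t/20$. Feasibility gives
\[
Gx\ge\tau g-Kt\one,\qquad G^\top y\le\tau c+Kt\one,\qquad0<\kappa\le g^\top y-c^\top x+Kt .
\]
Let $x^*$ be optimal with $\|x^*\|_1\le U$. Then $g^\top y\le y^\top Gx^*\le\tau\OPT+KUt$, and so
\begin{equation}\label{eq:kappa}
0<\kappa\le\tau\OPT-c^\top x+K(U+1)t .
\end{equation}
The added constraint gives $\|x\|_1\le U\tau+Kt$, and $|\OPT|\le U^2$. So \eqref{eq:kappa} implies $\kappa\le K^2(\tau+t)$. Thus $t/20\le K^2\tau(\tau+t)$. Since $t<1/(40K^2)$, this forces $\tau\ge t$, and then $\tau\ge\sqrt t/(7K)$.

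Let $\wh x=x/\tau$. By the first feasibility inequality and by \eqref{eq:kappa}, both $\|A\wh x-b\|_1$ and $c^\top\wh x-\OPT$ are at most $K^2t/\tau\le7K^3\sqrt t\le\delta/2$. From the output of \textsc{Follow} we obtain $\wh x$ with relative error at most $4t$ in every coordinate. As $\|\wh x\|_1\le U+1$, this changes both quantities by less than $\delta/2$.
\end{proof}

The last lemma is the finite termination argument of \cite{Ye92}.

\begin{lemma}\label{lem:round}
In the setting of Theorem~\ref{thm:exact}, let $k=\lceil CL\rceil$ for a large constant $C$. The output of $\textsc{Follow}(\ov A,k)$ yields an exact optimal solution, or shows that there is none, in $\hO(n^\omega L)$ further bit operations.
\end{lemma}

\begin{proof}
Delete the last two rows and columns of $H$. Up to sign, every nonzero minor of what remains is a product of at most two minors of $A$. Expanding along the deleted rows and columns shows that all minors of $\ov A$ are at most $\ov\Delta=2^{O(L)}$ in absolute value. So every nonzero coordinate of a primal or dual vertex of the embedded program is at least $1/\ov\Delta$.

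By \eqref{eq:orth} with the feasible pair $(\one,\one)$, every optimal pair has $\one^\top\ov x^*+\one^\top\ov s^*=2m$. So both optimal sets are polytopes. Let $Z$ be the set of coordinates that are positive in some primal optimum. By strict complementarity, each $i\in Z$ is positive at a primal optimal vertex, and each $i\notin Z$ is positive at a dual optimal vertex.

Let $(\ov x,\ov s)$ be the pair of Theorem~\ref{thm:path}, and let $t=2^{-k}$. By \eqref{eq:orth}, every optimal pair satisfies $\ov s^\top\ov x^*+\ov x^\top\ov s^*\le2mt$. Together with $\ov x_i\ov s_i\ge t/5$, this gives
\[
\ov x_i\ge1/(10m\ov\Delta)\ \text{ for }i\in Z,\qquad\ov x_i\le2m\ov\Delta t\ \text{ for }i\notin Z .
\]
For large $C$, the computed approximation $\wt x$ of $\ov x$ therefore reveals $Z$. Round $\wt x_Z$ to $k$ bits.

The vector $\ov b-\ov A_Z\wt x_Z$ lies in the range of $\ov A_Z$, and its norm is at most $2^{O(L)}t$. Solve $\ov A_Zv=\ov b-\ov A_Z\wt x_Z$ exactly, using a maximal nonsingular submatrix of $\ov A_Z$. By Cramer's rule, $\|v\|_\infty\le2^{O(L)}t$. For large $C$, the vector $\wt x_Z+v$ is positive. Extended by zeros, it is feasible with support $Z$, and hence optimal.

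To find the submatrix, perform elimination modulo $O(L)$ small primes and take one that gives the largest rank. The numerators and the denominator of $v$ have $O(L)$ bits, so Chinese remaindering over $O(L)$ primes recovers them. The cost is $\hO(n^\omega L)$.

The optimum found has $\vartheta=0$. If $\tau>0$, then $x/\tau$ and $y/\tau$ are feasible for the original program and its dual, and $c^\top x\le g^\top y$. So $x/\tau$ is optimal. Conversely, suppose that the original program has an optimal pair $(x^*,y^*)$. Then a small positive multiple of $u=(y^*,x^*,1,0)$ is optimal for the embedded program. So the coordinate $\tau$ belongs to $Z$, and the optimum we found has $\tau>0$.
\end{proof}

\end{document}
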